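# BelMan Starves K/log(t/K) of Its Arms: Pure Exploration by Projection onto a Barycentre

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the BelMan bandit algorithm distributes its draws among similar arms in pure exploration. In this mode, BelMan draws the arm whose belief is closest to the *pseudobelief*, the KL-barycentre of all beliefs. We prove that this rule breaks the symmetry between the arms according to a universal law. After $t$ rounds on $K$ similar arms, asymptotically $K/\log(t/K)$ arms are *starved*. They have been drawn at most once if rewards are Gaussian, and $O(\log\log(t/K))$ times if rewards are Bernoulli or exponential. The leading constant is 1 in all three cases, and starvation lasts until $t=e^{(1+o(1))K}$. For any fixed number of Gaussian arms, we find the exact worst-case imbalance and show that identical arms attain it almost surely. As an application, we prove that the error in identifying the best arm decays at most polylogarithmically for exponentially many rounds, whatever the recommendation rule.

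## 1 Introduction

In the *pure exploration bandit* problem [BMS09], a gambler draws arms with unknown reward distributions in order to learn about them. The rewards collected along the way do not count. The problem is hardest when the arms are similar, and one then expects every arm to receive a fair share of the draws.

Basu, Senellart and Bressan [BSB19] proposed an information-geometric algorithm, BelMan, for this problem and for regret minimisation. BelMan keeps a posterior *belief* for each arm and summarises the beliefs by their barycentre, the *pseudobelief*. In pure exploration, it draws the arm whose belief is closest to the pseudobelief. Its authors report from an experiment that this explores almost uniformly. Their central limit theorem for the pseudobelief presupposes that the shares of the arms converge.

However, the rule contains a feedback loop. The arms that are drawn become concentrated, and they pull the barycentre with them. An arm that is left behind looks less and less typical, and so becomes less eligible for a draw. We ask: *how many arms does the pseudobelief leave behind, and for how long?*

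**Our contribution.** In Section 2, we write BelMan as an index rule in which the arms share a fixed total penalty. We also observe that, for Gaussian rewards, the exploitation mechanism of BelMan cancels. Our Gaussian results therefore hold in every mode of the algorithm.

In Section 3, we prove that the number of starved arms is asymptotically $K/\log(t/K)$ (Theorem 1). The theorem is uniform in $K$, does not require ties, and is precise enough to count the last few starved arms exactly. We then fix $K\ge3$ Gaussian arms and let $t\to\infty$. The worst ratio between two numbers of draws is an explicit constant $r_K\sim e^K$, and it is reached if and only if all arms are identical (Theorem 2).

In Section 4, we deduce that the worst-case simple regret is at least of order $1/(\log(t/K)\log\log(t/K))$ up to time $Ke^{K/8}$ (Theorem 3). All proofs are in the supplementary material.

## 2 Methodology

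**Bandit Problem.** We consider $K\ge2$ arms with means $\mu_1,\dots,\mu_K$. The $j$-th draw of arm $a$ returns $X_{a,j}$, and these rewards are independent. We write $N_a(t)$ for the number of draws of arm $a$ in the first $t$ rounds, and set
$$\mu\triangleq\frac1K\sum_a\mu_a,\qquad \sigma^2\triangleq\frac1K\sum_a(\mu_a-\mu)^2 .$$

We treat the two reward models instantiated in [BSB19], together with the Gaussian model. A conjugate belief $b_{n,m}$ on the parameter $\theta$ has a *weight* $n>0$ and a *centre* $m$.

| Rewards $f_\theta$ | Belief $b_{n,m}$ | Prior $(n,m)$ | Coordinate $\xi$ |
|---|---|---|---|
| Bernoulli, mean $\theta$ | $\mathrm{Beta}(nm,\,n(1-m))$ | $(2,1/2)$ | $\log\frac{\theta}{1-\theta}$ |
| Exponential, rate $\theta$ | Gamma, shape $n$, rate $nm$ | $(1,1)$ | $\log\theta$ |
| Gaussian $\mathcal N(\theta,1)$ | $\mathcal N(m,1/n)$ | $(1,0)$ | $\theta$ |

A reward $x$ changes $(n,m)$ into $\big(n+1,\frac{nm+x}{n+1}\big)$. The current belief of arm $a$ is $b^a=b_{n_a,m_a}$.

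**Assumption 1 (Regular means).** All means lie in a fixed nondegenerate compact interval $I$, contained in $(0,1)$, $(0,\infty)$ or $\mathbb R$ respectively.

**Pseudobelief.** BelMan is defined on the joint distributions $b(\theta)f_\theta(X)$. These share the conditional law of $X$ given $\theta$, so their KL-divergences equal those of the beliefs.

**Definition 1 (BelMan in pure exploration [BSB19]).** In each round, BelMan computes the pseudobelief
$$\bar b=b_{w,c}\triangleq\arg\min_{b_{n,m}}\sum_aD_{\mathrm{KL}}(b^a\|b_{n,m})$$
and draws an arm minimising $D_{\mathrm{KL}}(b^a\|\bar b)$. Ties are broken by any rule based on the history and independent randomness.

The beliefs form a regular exponential family. Hence $\bar b$ exists and is unique, and its expected sufficient statistics are the averages of those of the $b^a$ ([Bro86], [BSB19, Theorem 1]).

**Spread: A Shared Penalty.** For a possible mean $\nu$, let $d_\nu(\theta)\triangleq2D_{\mathrm{KL}}(f^{(\nu)}\|f_\theta)$, where $f^{(\nu)}$ is the reward distribution with mean $\nu$.

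**Definition 2 (Spread).** The *spread* of a belief $b$ around $\nu$ is $u(b;\nu)\triangleq\mathbb E_{\theta\sim b}[d_\nu(\theta)]$.

Let $H(b)$ be $-2$ times the differential entropy of $b$ in the coordinate $\xi$.

**Lemma 1 (Index form).** *BelMan draws an arm minimising*
$$J_a\triangleq H(b^a)+w\,u(b^a;c).\tag{1}$$
*Moreover, $u(\bar b;\nu)=\frac1K\sum_au(b^a;\nu)$ for every $\nu$.*

For Gaussian rewards, $c$ is the average of the $m_a$. Up to a constant, the index is then
$$J_a=\log n_a+p_a,\qquad p_a\triangleq K\,\frac{1/n_a+(m_a-c)^2}{\sum_i\big(1/n_i+(m_i-c)^2\big)} .\tag{2}$$
The first term favours rarely drawn arms. The second distributes a total penalty of $K$ in proportion to the spreads, and so works against those same arms.

**Focal Distribution.** In order to exploit, BelMan multiplies $b(\theta)f_\theta(X)$ by $e^{X/\tau(t)}$ and normalises, where $\tau(t)$ is the *exposure*. Algorithm 1 of [BSB19] finds the barycentre within this tilted family and draws the arm closest to it.

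**Proposition 1.** *For Gaussian rewards, this algorithm selects among the same arms as Definition 1, whatever the exposure.*

## 3 Performance Analysis

**Many Arms.** We write
$$L\triangleq\log(t/K),\qquad \ell\triangleq\log L .$$
Let $j_L\triangleq1$ for Gaussian rewards. Otherwise let $j_L\triangleq\lceil C_0\ell\rceil$, where $C_0$ is a sufficiently large constant depending only on the model and on $I$.

**Definition 3 (Starved arm).** Arm $a$ is *starved* at time $t$ if $N_a(t)\le j_L$. We denote the number of starved arms by $S_t$.

**Theorem 1 (Starvation law).** *For every $\varepsilon\in(0,1)$ there is $L_0$, depending only on $\varepsilon$, the model and $I$, with the following property. For all $K\ge2$, all $t$ with $L\ge L_0$, and all instances with $\sigma^2\le1/L$,*
$$\mathbb P\left[(1-\varepsilon)\frac K{\log(t/K)}-1\ \le\ S_t\ \le\ (1+\varepsilon)\frac K{\log(t/K)}\right]\ge1-\varepsilon .$$
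*The upper bound remains true if we count all arms drawn at most $e^{\sqrt L}$ times.*

The condition on $\sigma$ is mild. It allows differences between means of order $L^{-1/2}$, while uniform sampling would estimate each mean with an error of order $e^{-L/2}$. Since $S_t$ is an integer, the following is immediate.

**Corollary 1.** *Let $K,L\to\infty$ with $\sigma^2\le 1/L$. If $L=o(K)$, then $S_tL/K\to1$ in probability. If $K/L$ tends to a non-integer $y$, then $\mathbb P[S_t=\lfloor y\rfloor]\to1$.*

For example, take $K$ identical Gaussian arms and $t=K^{11}$. The average arm has been drawn $K^{10}$ times, yet about $K/(10\log K)$ arms have been drawn at most once. With high probability, some arm is still in this position at time $e^{0.99K}$, and none is at time $e^{1.01K}$.

Equation (2) suggests the law. The frequently drawn arms have negligible spread, so their index is about $L$. The arms left behind are those with extreme early rewards. If there are $k$ of them and their spreads are nearly equal, each has index about $K/k$. Equating the indices gives $k\approx K/L$. The proof does not rely on this heuristic. Its main difficulty is that the pseudobelief does not move monotonically, so an arm can be released and then left behind again.

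**A Fixed Number of Arms.** For Gaussian rewards, we determine exactly how much imbalance remains as $t\to\infty$. For $K\ge3$, let $r_K$ be the unique root in $(1,\infty)$ of
$$\log r=\phi(r),\qquad\phi(r)\triangleq\frac{K(r-1)}{r+K-1}.\tag{3}$$
We have $e^{K-1}<r_K<e^K$ and $r_K\sim e^K$. The first values are $r_3\approx8.6$, $r_4\approx36$ and $r_5\approx122$.

**Theorem 2 (Exact imbalance).** *Consider $K\ge3$ Gaussian arms, so that $n_a=N_a(t)+1$.*

1. *For every sequence of rewards and at all times, $\max_an_a\le r_K\min_an_a+1$.*
2. *If $\sigma>0$, then almost surely $N_a(t)/t\to e^{-z_a^2}/\sum_ie^{-z_i^2}$, where $z_a\triangleq(\mu_a-\mu)/\sigma$. The ratio of two limiting shares is at most $e^{K-1}<r_K$.*
3. *If $\sigma=0$, then almost surely every permutation of*
$$\frac{(1,r_K,\dots,r_K)}{1+(K-1)r_K}$$
*is a limit point of $(N_a(t)/t)_a$. In particular, $\limsup_t\max_aN_a(t)/\min_aN_a(t)=r_K$.*

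Thus BelMan reaches its worst imbalance precisely when nothing distinguishes the arms. The shares then have no limit, so the convergence presupposed in [BSB19, Theorem 2] fails. The phenomenon needs three arms: for $K=2$, part 1 holds with $r_2=1$.

## 4 Application to Best-Arm Identification

After $t$ rounds, the gambler recommends an arm $\hat a$. Her *simple regret* is $\mathbb E[\max_a\mu_a-\mu_{\hat a}]$. One may hope that a careful recommendation compensates for starvation. We show that none does, even if one arm beats all the others by a constant margin.

Fix $\nu$ and $\Delta>0$ with $\nu,\nu+\Delta\in I$. Under $\mathbb P_a$, arm $a$ has mean $\nu+\Delta$ and all other arms have mean $\nu$.

**Theorem 3 (Slow identification).** *There are constants $C$ and $L_1$, depending only on the model and $I$, with the following property. If $L_1\le L\le K/8$, every recommendation rule applied to the data of BelMan satisfies*
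$$\frac1K\sum_a\mathbb P_a[\hat a\ne a]\ \ge\ \frac18\,L^{-1-C\Delta}.$$
*Consequently, its worst-case simple regret is at least $e^{-C}/(8L\log L)$.*

In comparison, round-robin sampling followed by the empirically best arm errs with probability at most $Ke^{-\Omega(\Delta^2t/K)}$, by Chernoff's bound. At $t=K^2$ and fixed $\Delta$, its error is exponentially small in $K$. The error of BelMan is at least an inverse power of $\log K$.

## 5 Related Work

BelMan, the pseudobelief and its moment-matching property are due to [BSB19]. We are not aware of an earlier analysis of its allocation in pure exploration.

The closest results concern the shares of tied arms under other algorithms. [KZ21] proved that UCB, with a large enough exploration coefficient, splits its draws equally among identical arms. [KZ24] obtained deterministic asymptotics for UCB when $K$ grows with $\log K=o(\log t)$. [Han26] proved that, for fixed $K$, the shares of tied optimal arms under Gaussian Thompson sampling converge in law to a nondegenerate limit. In these results, every optimal arm is drawn unboundedly often. Theorem 1 describes a different regime, in which a sharply determined number of optimal arms is hardly drawn at all. It needs no relation between $K$ and $t$ other than a large ratio $t/K$.

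[Kom22] showed that the Bayes-optimal identification algorithm can lose the exponential error rate by neglecting an arm that was underestimated early. There, the neglect occurs on a rare event. Under BelMan, many arms are neglected with probability tending to one.

Selection by distance to a barycentre also drives the randomised Keynesian beauty contest, or Jante's law process [GVW15, KV18], in which the farthest point is replaced. BelMan instead refines the closest point, so outliers remain and keep affecting the barycentre. Equation (3) is the mean-field equation of the $K$-colour Curie–Weiss–Potts model at inverse temperature $K$ [EW90], although we use no result on that model.

We borrow three standard devices: comparing indices at the last draw of an arm, as in [KZ24], Samuelson's inequality [Sam68], and change of measure, as in [LR85].

## 6 Conclusion

Drawing the arm closest to the pseudobelief does not explore similar arms uniformly. The arms share a total penalty of about $K$, and the dynamics place it on about $K/\log(t/K)$ arms with unusual early rewards. These arms are starved, the last of them for exponentially long.

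Theorem 1 is asymptotic in $L$, and our proof gives no practical value of $L_0$. Two questions remain open: the rate of convergence in that theorem, and whether the shares of finitely many identical arms converge in law.

---

# Supplementary Material

The letter $C$ denotes positive constants that may change from line to line. Unless stated otherwise, they depend only on the model and $I$.

## A Supplementary Material for Section 2 (Methodology)

*Proof of Lemma 1.* In each model, the density of $b_{w,c}$ in the coordinate $\xi$ is proportional to $\exp(-w\,d_c/2)$. KL-divergence does not depend on the coordinate. Hence $2D_{\mathrm{KL}}(b^a\|\bar b)$ equals $J_a$ plus a term independent of $a$.

The function $d_\nu$ is affine in the sufficient statistics, which are $(\log\theta,\log(1-\theta))$, $(\theta,\log\theta)$ and $(\theta,\theta^2)$ respectively. Moment matching gives the second claim. ∎

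*Proof of Proposition 1.* Let $\lambda=1/\tau(t)$. Completing squares gives
$$\mathcal N(\theta;m,v)\,\mathcal N(x;\theta,1)\,e^{\lambda x}\ \propto\ \mathcal N(\theta;m+\lambda v,v)\,\mathcal N(x;\theta+\lambda,1).$$
The divergence from $b^a(\theta)f_\theta(x)$ to this distribution is
$$D_{\mathrm{KL}}\big(b^a\,\|\,\mathcal N(m+\lambda v,v)\big)+\lambda^2/2 .$$
The map $(m,v)\mapsto(m+\lambda v,v)$ is a bijection of the parameter space. Hence the minimiser of the sum over $a$ has $\theta$-marginal $\bar b$. The divergence from arm $a$ to this minimiser is $D_{\mathrm{KL}}(b^a\|\bar b)+\lambda^2/2$. ∎

## B Supplementary Material for Section 3 (Performance Analysis)

### B.1 Estimates on the Pseudobelief

Let $\mathrm{kl}(\nu,m)\triangleq D_{\mathrm{KL}}(f^{(\nu)}\|f^{(m)})$. On compact sets of means, it lies between two constant multiples of $(\nu-m)^2$. Let $\psi$ be the digamma function and $\kappa(x)\triangleq\log x-\psi(x)$. Recall that $\frac1{2x}<\kappa(x)<\frac1x$ and $\kappa(x)=\frac1{2x}+O(x^{-2})$. Direct integration gives
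$$u(b_{n,m};\nu)=2\,\mathrm{kl}(\nu,m)+R,\qquad R=\begin{cases}2\big[\nu\kappa(nm)+(1-\nu)\kappa(n(1-m))-\kappa(n)\big]&\text{Bernoulli},\\ 2\kappa(n)&\text{exponential},\\ 1/n&\text{Gaussian}.\end{cases}\tag{4}$$
For the belief of an arm, $R=O(1)$. If $m$ and $\nu$ stay in a compact set of means and $n$ is bounded away from $0$, then
$$R=\frac{1+O(|m-\nu|)}n+O(n^{-2}).\tag{5}$$

In any state of the algorithm, we write
$$u_a\triangleq u(b^a;\mu),\qquad u'_a\triangleq u(b^a;c),\qquad\bar u\triangleq\frac1K\sum_au_a=u(\bar b;\mu).$$

**Lemma 2.** *For each $M\ge1$ there is $C$, independent of $K$, such that whenever $\bar u\le M$:*

- (i) $w\bar u\ge\max\{1/C,\,1-C\bar u\}$ *and* $\frac wK\sum_au_a'\le1+C\bar u$;
- (ii) $|u'_a-u_a|\le C\sqrt{\bar u}\,\big(1+\min\{u_a,u_a'\}\big)$;
- (iii) $\max\{-C,\ \log n_a-C(1+u_a)\}\le H(b^a)\le\log n_a+C$.

*Proof.* We first show that $c$ stays in a compact set of means and that $w$ is bounded away from $0$. For Gaussian and exponential rewards, both terms of (4) are nonnegative, and the claim follows from $u(b_{w,c};\mu)\le M$. For Bernoulli rewards, (4) gives
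$$\mu\,[\psi(w)-\psi(wc)]+(1-\mu)\,[\psi(w)-\psi(w(1-c))]\le M/2+\log2 .$$
Both brackets are nonnegative, hence bounded. Since $\psi'(x)\ge1/x$, this bounds $\log\frac1c$ and $\log\frac1{1-c}$. Since $\psi'(x)\ge1/x^2$ and $\min\{c,1-c\}\le\frac12$, it also bounds $1/w$.

(i) Equations (4) and (5), with Young's inequality, give
$$\bar u\ge\frac{(c-\mu)^2}{C}+\frac1w-\frac{C}{w^2}.$$
For $w$ above a constant, this implies
$$1/w+(c-\mu)^2\le C\bar u .\tag{6}$$
For the remaining $w$, the triple $(w,c,\mu)$ ranges over a compact set on which $u(b_{w,c};\mu)$ is continuous and positive. So (6) holds there too. It follows that $w\bar u\ge1/C$ and $w\bar u\ge1-C/w\ge1-C\bar u$. By Lemma 1 and (5),
$$\frac wK\sum_au'_a=w\,u(\bar b;c)=1+O(1/w)\le1+C\bar u .$$

(ii) We have $|d_c-d_\mu|\le C|c-\mu|(1+|\xi|)$ in the Bernoulli and Gaussian models. In the exponential model, the same holds with $\theta$ in place of $|\xi|$. In each case, the last factor is at most $C(1+d_c)$ and at most $C(1+d_\mu)$. Integrate against $b^a$ and use (6).

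(iii) Let $\chi(x)\triangleq\log\Gamma(x)-x\psi(x)+x$. By Stirling's formula, $\chi(x)=-\frac12\log x+O(1)$ for $x\ge1$. In the coordinate $\xi$, a Gamma belief has entropy $\chi(n)$ and a Beta belief has entropy $\chi(nm)+\chi(n(1-m))-\chi(n)$. Thus $H=\log n+O(1)$ in the exponential model, as in the Gaussian one.

In the Bernoulli model, $H=\log(nm(1-m))+O(1)$. The belief of an arm satisfies $\frac12\le nm(1-m)\le n$, and (4) gives $-\log(m(1-m))\le C(1+u_a)$. ∎

### B.2 Fluctuations of a Single Arm

Let $m_{a,j}$ and $u_{a,j}$ be the values of $m_a$ and $u_a$ after $j$ draws of arm $a$, and let $U_a\triangleq\sup_ju_{a,j}$. These quantities are functions of $(X_{a,j})_j$ alone, and are independent across arms.

Fix a compact set of means $I'$ containing $I$ in its interior. By Chernoff's bound,
$$\mathbb P[m_{a,j}\notin I']\le Ce^{-j/C}.\tag{7}$$
The spread $u_{a,j}$ is bounded by a constant when $m_{a,j}\in I'$.

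**Lemma 3.** *There are a constant $C_1$ and random variables $Y_a\ge0$ such that, for all $j\ge0$,*
$$u_{a,j}\le C_1(\mu_a-\mu)^2+\frac{Y_a}{\sqrt{j+1}} .\tag{8}$$
*Each moment of $Y_a$ and of $U_a$ is bounded uniformly over arms and instances.*

*Proof.* If $m_{a,j}\in I'$, then (4) and (5) give
$$u_{a,j}\le C_1(\mu_a-\mu)^2+C_1(m_{a,j}-\mu_a)^2+\frac{C}{j+1}.$$
In all cases, $u_{a,j}\le C(j+1+m_{a,j}^2)$. Fix $p>2$. We have $\mathbb E|m_{a,j}-\mu_a|^{2p}\le C_p(j+1)^{-p}$. Let $V_j\triangleq(u_{a,j}-C_1(\mu_a-\mu)^2)_+$. Treating the event $m_{a,j}\notin I'$ by (7) and Cauchy–Schwarz, we get $\mathbb EV_j^p\le C_p(j+1)^{-p}$.

Set $Y_a\triangleq\sup_j\sqrt{j+1}\,V_j$. Then $\mathbb EY_a^p\le C_p\sum_j(j+1)^{-p/2}<\infty$, and $U_a\le C+Y_a$. ∎

We next identify the scale of spread that a fraction $1/L$ of the arms ever reaches. With $q\triangleq\max\{\mu,1-\mu\}$, set
$$x_L\triangleq\begin{cases}2q\log\ell&\text{Bernoulli},\\ 2\mu\,\ell/\log\ell&\text{exponential},\\ \ell/2&\text{Gaussian}.\end{cases}$$

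**Lemma 4.** *Fix $\gamma>0$. The following hold as $L\to\infty$, uniformly over arms and instances.*

- (a) *If $\gamma<1$, then $\mathbb P[\max_{j\le j_L}u_{a,j}\ge\gamma x_L]\ge L^{-\gamma-o(1)}$ and $\mathbb P[U_a\ge\gamma x_L]\le e^{-\ell^\gamma/C}$.*
- (b) *If $\gamma>1$, then $\mathbb P[U_a\ge\gamma x_L]\le L^{-\gamma+o(1)}$.*
- (c) $\mathbb P[\sup_{j>j_L}u_{a,j}\ge0.9\,x_L]\le L^{-1.01}$.

*Proof.* We estimate the tails at a level $x\to\infty$, and then substitute $x=\gamma x_L$.

*Gaussian rewards.* The centre $m_{a,j}$ is Gaussian, with bounded mean and variance $j/(j+1)^2$. Hence $\mathbb P[u_{a,1}\ge x]=e^{-(2+o(1))x}$, while
$$\sum_{j\ge2}\mathbb P[u_{a,j}\ge x]\le\sum_{j\ge2}2\exp\Big(-\frac{(j+1)^2}{2j}(\sqrt x-C)^2\Big)=e^{-(9/4+o(1))x}.$$
All three claims follow, since $\frac94\cdot0.9\cdot\frac12>1.01$.

In the other two models, (c) follows by summing (7) over $j>C_0\ell$, for $C_0$ large enough.

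*Bernoulli rewards.* By (4),
$$u(b_{n,m};\mu)=2\mu\log\tfrac1m+2(1-\mu)\log\tfrac1{1-m}+O(1)\le2q\log n+O(1).$$
Equality holds up to $O(1)$ after an initial run of failures if $\mu\ge\frac12$, and after an initial run of successes otherwise. Thus a run of length $\lceil Ce^{x/(2q)}\rceil$ reaches the level $x$, and such a run has probability at least $\exp(-Ce^{x/(2q)})$.

Conversely, $u_{a,j}\ge x$ forces $j\ge e^{x/(2q)}/C$ and $m_{a,j}\notin I'$. By (7), $\mathbb P[U_a\ge x]\le C\exp(-e^{x/(2q)}/C)$. At $x=\gamma x_L$, we have $e^{x/(2q)}=\ell^\gamma$. This proves (a) and (b), because the run is shorter than $j_L$ when $\gamma<1$.

*Exponential rewards.* Here $\mathrm{kl}(\mu,m)=\mu/m-1-\log(\mu/m)$ and $m_{a,j}=(1+\Sigma_j)/(j+1)$, where $\Sigma_j$ is the sum of the first $j$ rewards. Put $y\triangleq(x-2)/(2\mu)$. If $u_{a,j}\ge x$, then either $m_{a,j}\ge\mu e^{x/2-1}$ or $m_{a,j}\le1/y$.

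By Chernoff's bound, the first event occurs for some $j$ with probability at most $C\exp(-e^{x/2}/C)$. The second forces $j\ge y-1$ and $\Sigma_j\le2j/y$. Since $\mathbb P[\Sigma_j\le s]\le(s/\mu_a)^j/j!$, it occurs for some $j$ with probability at most
$$\sum_{j\ge y-1}(C/y)^j=e^{-(1+o(1))y\log y}.$$

Conversely, fix $\zeta>0$ and let $j=\lceil(1+2\zeta)y\rceil$. If the first $j$ rewards are all at most $\zeta/j$, then $1/m_{a,j}\ge\frac{1+2\zeta}{1+\zeta}y$, so $u_{a,j}\ge x$ for large $x$. This event has probability $e^{-(1+2\zeta+o(1))y\log y}$. At $x=\gamma x_L$, we have $y\log y\sim\gamma\ell$ and $j\le j_L$. As $\zeta$ is arbitrary, (a) and (b) follow. ∎

### B.3 Proof of Theorem 1

We first choose $M\ge1$ large in terms of $\varepsilon$. We then choose $\delta\le0.01$ small in terms of $M$ and $\varepsilon$, and finally take $L$ large. In this proof, $C$ may depend on $M$ but not on $\delta$. All $o(1)$ terms are uniform in $K$ and in the instance.

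**Step 1: A good event.** Let $\mathcal B$ be the set of arms with $U_a\ge(1+\delta)x_L$ or $\sup_{j>j_L}u_{a,j}\ge0.9\,x_L$. Consider the following conditions.

- (G1) $\frac1K\sum_a(U_a^2+Y_a^2)\le M$.
- (G2) $\frac1K\sum_aU_a\mathbf 1\{U_a\ge\delta x_L\}\le\ell^{-10}$.
- (G3) $\sum_{a\in\mathcal B}U_a\le K/L$.
- (G4) If $K\ge L$, then more than $K/L$ arms satisfy $\max_{j\le j_L}u_{a,j}\ge(1-\delta)x_L$.

By Lemma 3 and Markov's inequality, (G1) fails with probability at most $\varepsilon/2$.

By Lemmas 3 and 4 and Hölder's inequality, the left side of (G2) has expectation at most $Ce^{-\ell^\delta/C}$. Likewise, the left side of (G3) has expectation at most $KL^{-1-\delta/4}$. So both conditions fail with probability $o(1)$.

The count in (G4) is a sum of independent indicators. Its mean is at least $(K/L)L^{\delta/2}$, by Lemma 4(a). By Chebyshev's inequality, (G4) fails with probability $o(1)$.

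From now on we assume (G1)–(G4), and the argument is deterministic. By (G1), we have $\bar u\le M$ at all times, so Lemma 2 applies. Quantities attached to a round refer to the state just before its draw.

**Step 2: The upper bound.** Since $\sum_aY_a^2\le MK\le t/2$, some arm $a$ has $N_a(t)\ge Y_a^2+t/(2K)$. Consider the round of its last draw. By (8), $u_a\le C$. Lemma 2(iii) then gives $J_a\ge H(b^a)\ge L-C$. Every arm $i$ has $J_i\ge J_a$, and therefore
$$w\,u_i'\ge L-\log n_i-C .$$

Let $F$ be the set of arms drawn at most $e^{\sqrt L}$ times before this round. It contains every arm with $N_i(t)\le e^{\sqrt L}$. Summing over $F$ and using Lemma 2(i), we get
$$|F|\,(L-\sqrt L-C)\le K(1+C\bar u).\tag{9}$$
In particular, $|F|\le CK/L$. We now use Cauchy–Schwarz on $F$, and (8) outside $F$, to obtain
$$\bar u\le\sqrt{M|F|/K}+C_1\sigma^2+\sqrt M\,e^{-\sqrt L/2}=o(1).$$
Substituting this in (9) gives $S_t\le|F|\le(1+o(1))K/L$.

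**Step 3: The state at a release.** Call a round $s\le t$ a *release* if the arm $a$ drawn in it has $u_a\ge0.95\,x_L$. Put $\eta\triangleq\ell^{-3}$. We claim that, at every release:

- (R1) $\bar u\le C\ell^{-10}$;
- (R2) every arm $i$ with $u_i\le(1-\eta)u_a$ has been drawn at least $L^2$ times;
- (R3) $\bar u\ge(1-o(1))\,u_a/L$.

From $J_a\le J_i$ and Lemma 2(iii), every arm $i$ satisfies
$$\log n_i\ge w\,(u'_a-u'_i)-C.\tag{10}$$

For (R1), Lemma 2(ii) shows that $1+u_i$ and $1+u'_i$ are within a factor $C$ of each other, for all arms. Hence, for $\delta$ small enough, $u_i<\delta x_L$ implies $u'_a-u'_i\ge x_L/C$. For such an arm, (10) and Lemma 2(i) give $\log n_i\ge x_L/(C\bar u)$, the additive constant being absorbed because $x_L/\bar u\to\infty$. If the arm has been drawn $N_i$ times, it follows that
$$(N_i+1)^{-1/2}\le C/\log n_i\le C\bar u/x_L .$$
We apply (8) to these arms and (G2) to the others:
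$$\bar u\le\ell^{-10}+C_1/L+C\bar u/x_L .$$
Since $x_L\to\infty$, this proves (R1).

By (R1) and Lemma 2(ii), every arm with $u_i\le u_a$ satisfies
$$u'_a-u'_i\ge u_a-u_i-C\ell^{-5}u_a.\tag{11}$$
If $u_i\le(1-\eta)u_a$, the right side is at least $\eta u_a/2\ge\eta$. Also, $w\ge\ell^{10}/C$ by (R1) and Lemma 2(i). So (10) gives $\log n_i\ge\ell^7/C-C$, which proves (R2).

For (R3), at least $K/2$ arms have $u_i\le2\bar u=o(1)$. One of them has been drawn at most $2t/K$ times. For this arm, (10), (11) and $w\bar u\ge1-o(1)$ give
$$L+2\ge\log n_i\ge(1-o(1))\,u_a/\bar u-C .$$
This proves (R3).

**Step 4: A release at which the starved arms are determined.** The lower bound is trivial if $K<L$ or $S_t>K/L$. We therefore assume $K\ge L$ and $S_t\le K/L$.

For $0\le k\le k^*\triangleq2j_L+2$, put
$$y_k\triangleq(1-\delta)(1-\eta)^kx_L ,$$
and let $s_k$ be the last round up to $t$ in which the drawn arm has $u_a\ge y_k$.

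These rounds exist. Indeed, by (G4), some arm that is not starved reaches the spread $y_0$ within $j_L$ draws. As it is not starved, it is drawn again from that state by time $t$. Clearly $s_0\le s_1\le\dots\le s_{k^*}$. Since $\eta k^*\to0$, we have $y_k=(1-\delta-o(1))x_L$, so every $s_k$ is a release.

Call an arm *pending* at $s_k$ if it has been drawn at most $j_L$ times before round $s_k$, but is not starved at time $t$. We claim that at some $s_k$ at most one arm is pending.

Let $k<k^*$, and let arm $i$ be pending at $s_k$. By (R2), $u_i>(1-\eta)y_k=y_{k+1}$. The arm is drawn again by time $t$, and $u_i$ does not change until then. By the definition of $s_{k+1}$, this draw lies in the interval $[s_k,s_{k+1}]$.

If $s_k=s_{k+1}$ for some $k$, only the arm drawn at $s_k$ can be pending there, and the claim holds. Otherwise the $s_k$ increase strictly. An arm pending at $s_{k^*}$ would be pending at every $s_k$. It would then be drawn in each of the $j_L+1$ disjoint intervals
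$$[s_0,s_1],\ [s_2,s_3],\ \dots,\ [s_{2j_L},s_{2j_L+1}],$$
all of which precede $s_{k^*}$. This is impossible, so no arm is pending at $s_{k^*}$. The claim follows.

**Step 5: The lower bound.** Consider the release given by Step 4, and let $a$ be the arm drawn in it. We split $K\bar u=\sum_iu_i$ into three parts.

- The arms with $u_i\le(1-\eta)u_a$ contribute at most $C_1K\sigma^2+\sum_iY_i/L\le CK/L$, by (R2) and (8).
- The arms in $\mathcal B$ contribute at most $K/L$, by (G3).
- Each remaining arm has $u_i>0.9\,x_L$ and lies outside $\mathcal B$. So it has been drawn at most $j_L$ times, and $u_i\le(1+\delta)x_L$. It is starved or pending, so there are at most $S_t+1$ such arms.

Combining these bounds with (R3), we obtain
$$(1-\delta-o(1))\,x_L\frac KL\ \le\ K\bar u\ \le\ C\frac KL+(S_t+1)(1+\delta)\,x_L .$$
We divide by $x_L\to\infty$, which removes all dependence on the reward model. This gives $S_t+1\ge(1-2\delta-o(1))K/L$. Taking $\delta<\varepsilon/2$ completes the proof. ∎

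### B.4 Proof of Theorem 2

**The constant.** Let $g(r)\triangleq\phi(r)-\log r$. Then $g(1)=0$ and
$$g'(r)=\frac{(r-1)\big((K-1)^2-r\big)}{r(r+K-1)^2}.$$
For $K\ge3$, the function $g$ therefore has a unique zero $r_K>1$. It is positive on $(1,r_K)$ and negative beyond $r_K$.

Since $\phi<K$, we have $r_K<e^K$. The inequality $g(e^{K-1})>0$ is equivalent to $e^{K-1}>K^2-K+1$, which holds for all $K\ge3$. Hence $r_K>e^{K-1}$. Finally, $\log r_K=K-K^2/(r_K+K-1)=K-o(1)$.

Write $v_a\triangleq1/n_a$ and $\rho_a\triangleq m_a-c$. Since $\sum_a\rho_a=0$, Cauchy–Schwarz gives Samuelson's inequality:
$$K\rho_a^2\le(K-1)\sum_k\rho_k^2.\tag{12}$$
We also use the fact that $\frac{A+A'}{B+B'}$ lies between $\frac AB$ and $\frac{A'}{B'}$ when $B,B'>0$.

**Part 1.** Suppose that an arm $i$ of largest weight is drawn. Let arm $a$ have the smallest weight, and put $r=n_i/n_a$. By (2),
$$\log r\le p_a-p_i=\frac{K(v_a-v_i)+K(\rho_a^2-\rho_i^2)}{\sum_kv_k+\sum_k\rho_k^2}\le\max\{\phi(r),\,K-1\}.$$
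Here we used $\sum_kv_k\ge v_a+(K-1)v_i$ and (12). Thus $r\le r_K$, and the claimed bound holds after the draw. Any other draw leaves the largest weight unchanged and does not decrease the smallest. The bound holds initially, so it holds at all times. In particular, every arm is drawn infinitely often.

For $K=2$, we have $\rho_a^2=\rho_i^2$ and $g<0$ on $(1,\infty)$. The same argument then gives $r=1$.

**Part 2.** By the law of large numbers, $p_a\to z_a^2$ almost surely. Fix $\zeta>0$. By (2), at every sufficiently late draw of arm $a$,
$$n_ae^{z_a^2}\le(1+\zeta)\,n_ie^{z_i^2}\quad\text{for all }i.$$
This inequality persists until the next draw of $a$, with $n_a-1$ in place of $n_a$. Hence $\limsup n_a/n_i\le e^{z_i^2-z_a^2}$ for all $a$ and $i$, which gives the limit. The bound $z_a^2\le K-1$ is (12) applied to the means.

**Part 3.** In this part, $C$ may depend on $K$. It suffices to treat the permutation in which arm 1 has the small share. Let $y_a(n)$ be the value of $m_a-\mu$ when $n_a=n$. We can write $y_a(n)=(W_a(n-1)-\mu)/n$, for independent standard Brownian motions $W_a$.

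Fix a small $\zeta>0$. For an integer $N\ge2$, let $E_N$ be the event that

- $\sqrt N\,|y_i(n)|\le\zeta$ for all $i\ne1$ and all integers $n\in[N/(2r_K),\,3r_KN]$;
- $\sqrt N\,|y_1(N)|\ge1/\zeta$ and $\sqrt N\,|y_1(2N)|\le\zeta$.

By Brownian scaling and the positivity of small-ball probabilities, $\liminf_N\mathbb P[E_N]>0$. Thus infinitely many $E_N$ occur with positive probability. A finite permutation of the i.i.d. vectors $(X_{1,j},\dots,X_{K,j})$ affects only finitely many $E_N$. By the Hewitt–Savage zero–one law, infinitely many $E_N$ occur almost surely.

Assume that $E_N$ holds, and consider a draw of arm 1 with $N\le n_1\le2N$. By part 1, all weights lie in $[N/(2r_K),\,3r_KN]$. So the numbers $Nv_k$ lie in a fixed compact subset of $(0,\infty)$. The penalties $p_k$ are then $C$-Lipschitz functions of $(\sqrt Ny_1,\dots,\sqrt Ny_K)$. Replacing $y_k$ by $0$ for all $k\ne1$ therefore changes them by at most $C\zeta$. After this replacement, $\rho_1=(1-1/K)y_1$ and $\rho_k=-y_1/K$ for $k\ne1$.

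Let $i$ have the smallest weight among the arms other than 1, and put $r=n_i/n_1$. Since $J_1\le J_i$,
$$\log r\ \ge\ \frac{K(v_1-v_i)+(K-2)\,y_1^2}{\sum_kv_k+(1-1/K)\,y_1^2}-C\zeta .\tag{13}$$
If $r\ge1$, then $\sum_kv_k\le v_1+(K-1)v_i$, so $K(v_1-v_i)/\sum_kv_k\ge\phi(r)$. The ratio of the coefficients of $y_1^2$ is
$$\gamma_K\triangleq\frac{K(K-2)}{K-1}\ge\frac32>\log4 .$$
We follow the successive draws of arm 1, for $\zeta$ small enough.

- At the draw with $n_1=N$, we have $Ny_1^2\ge\zeta^{-2}$. So (13) gives $\log r\ge\gamma_K-C\zeta$, and $r>4$.
- If $r>4$ at one draw, then $r>2$ at the next. There, (13) gives $\log r\ge\min\{\phi(r),\gamma_K\}-C\zeta$. This excludes $r\in[2,4]$, because $g$ and $\gamma_K-\log r$ are bounded below by a positive constant on that interval. So $r>4$ again.
- At the draw with $n_1=2N$, we have $r>4$ and $Ny_1^2\le\zeta^2$. So (13) gives $g(r)\le C\zeta$. Hence $r\ge r_K-\omega(\zeta)$, where $\omega(\zeta)\to0$ as $\zeta\to0$.

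At this last draw, part 1 shows that every ratio $n_k/n_1$ with $k\ne1$ lies in
$$\big[r_K-\omega(\zeta),\ r_K+1/(2N)\big].$$
This happens for infinitely many $N$. Letting $\zeta\to0$ along a sequence gives the limit point. The value of the limit superior then follows from part 1. ∎

## C Supplementary Material for Section 4 (Application to Best-Arm Identification)

*Proof of Theorem 3.* Let $\mathbb P_0$ be the law under which all arms have mean $\nu$. The likelihood ratio of the history under $\mathbb P_a$ with respect to $\mathbb P_0$ is
$$\Lambda_a=\prod_{j\le N_a(t)}\frac{f^{(\nu+\Delta)}(X_{a,j})}{f^{(\nu)}(X_{a,j})}.$$
In each model, the derivative of $\log f^{(m)}(x)$ in $m$ is $x-m$ divided by the variance of $f^{(m)}$. Hence every starved arm satisfies
$$\log\Lambda_a\ge-C\Delta Z_a,\qquad Z_a\triangleq\sum_{j\le j_L}(1+|X_{a,j}|).$$

Since $j_L=O(\ell)$, Chernoff's bound gives $\mathbb P_0[Z_a>C_2\ell]\le L^{-2}$ for some constant $C_2$. By Markov's inequality, for $L\ge16$, at most $K/(4L)$ arms have $Z_a>C_2\ell$, with probability at least $3/4$. By Theorem 1 with $\varepsilon=1/4$, we have $S_t\ge\frac{3K}{4L}-1$ with probability at least $3/4$.

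Both events hold with probability at least $1/2$. Since $K/L\ge8$, there are then at least
$$\frac{3K}{4L}-1-\frac K{4L}-1\ \ge\ \frac K{4L}$$
arms $a\ne\hat a$ with $\Lambda_a\ge L^{-C\Delta}$. Therefore
$$\sum_a\mathbb P_a[\hat a\ne a]=\mathbb E_0\Big[\sum_{a\ne\hat a}\Lambda_a\Big]\ge\frac12\cdot\frac K{4L}\cdot L^{-C\Delta}.$$
Under $\mathbb P_a$, the simple regret is $\Delta\,\mathbb P_a[\hat a\ne a]$. Taking $\nu=\min I$ and $\Delta=1/\log L$ gives the last claim. ∎
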